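# One Event Short of a Verdict: Monitoring a Fixed Timed Büchi Automaton

Claude

*Autonomous unpublished manuscript*

**Abstract.** A runtime monitor is built for one specification and afterwards only reads observations. The known undecidability results for monitoring nondeterministic timed Büchi automata (TBA) take the specification as input, so they do not say what such a monitor can know. We fix the TBA and ask whether one can compute from the observation if a conclusive verdict can still come, and after how many events.

For every fixed TBA, the least number of events before a positive verdict can be computed in polynomial time, up to an error of one. This error cannot be removed: there is a strongly monitorable two-clock TBA whose positive verdicts are $\Pi^1_2$-complete. This answers a question of Grosen, Kauffman, Larsen, and Zimmermann. The negative verdict behaves in the opposite way. It is decidable in polynomial time, but for some two-clock TBA it is undecidable whether it can still come.

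In contrast, every one-clock TBA has an online monitor that computes the verdict, weak and strong monitorability, and the exact number of events before a positive verdict. It takes constant amortized time per event, with timestamps handled at unit cost. This monitor cannot be computed from the automaton. The positive verdicts of a one-clock TBA are also recognized by a timed automaton, but there is no computable bound on its number of clocks.

## 1 Introduction

An online monitor reads a growing prefix of an infinite execution. It reports $\top$ when all continuations satisfy the specification, $\bot$ when none does, and $?$ otherwise [4]. A user who keeps receiving $?$ wants to know whether a conclusive verdict is still possible, and how far away it is. Monitorability [18] and step-bounded horizons [12] formalize these two questions.

For real-time properties given by nondeterministic TBA, Grosen, Kauffman, Larsen, and Zimmermann [12] proved that the verdict is not computable and that monitorability is undecidable. They also found an asymmetry: whether $\bot$ can be reached within $n$ events is decidable, while the same question for $\top$ is not.

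In all these results the automaton is part of the input, and the lower bounds already hold for the empty observation. They rule out a compiler from automata to monitors. They do not rule out that each automaton has a very efficient monitor, which a designer might find by hand. Grosen et al. leave open whether the verdict is computable for every fixed TBA. We ask the broader question: *for a fixed specification, what can a monitor predict about its own future verdicts, and is predicting a verdict harder than giving it?*

**Our Contribution.** The table lists our answers. The automaton is fixed and the observation is the only input. Upper bounds hold for every automaton of the class, and each lower bound holds for some automaton with two clocks. The constant bounds are amortized per event and count operations on timestamps at unit cost.

| Question about the observation | One clock | Any number of clocks |
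|---|---|---|
| Is the verdict $\top$? | $O(1)$ | $\Pi^1_2$-complete |
| Can $\top$ still come? | $O(1)$ | polynomial time |
| After how many events, at the earliest? | $O(1)$, exactly | polynomial time, up to one event |
| Is the verdict $\bot$? | $O(1)$ | polynomial time (from [2, 11]) |
| Can $\bot$ still come? | $O(1)$ | $\Sigma^0_1$-complete |
| Is the property still weakly monitorable? | $O(1)$ | $\Sigma^0_1$-complete |
| Is it strongly monitorable from here? | $O(1)$ | $\Pi^0_1$-complete |

Thus, fixing the specification reverses the asymmetry between the two horizons. The verdict $\top$ may be impossible to compute, yet its distance is always known to within one event. The verdict $\bot$ is easy to compute, yet it may be impossible to tell whether its distance is finite.

With one clock, all these obstacles disappear, although universality of one-clock TBA is undecidable [1]. No automaton for the complement is needed. The price is that our algorithms contain finite tables which cannot be computed from the automaton. In Section 6 we show that even the number of runs needed to certify $\top$ has no computable bound.

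## 2 Preliminaries

We use the notation of [12]. A timed word over $\Sigma$ is a sequence of events $(a,z)\in\Sigma\times\mathbb R_{\ge0}$ with non-decreasing timestamps. The sets of finite and infinite timed words are $T\Sigma^*$ and $T\Sigma^\omega$. The last timestamp of a finite word $\rho$ is $\tau(\rho)$, with $\tau(\varepsilon)=0$. For $t\ge\tau(\rho)$, the word $\rho\cdot_t\mu$ is $\rho$ followed by $\mu$ shifted by $t$.

As in [12], time need not diverge. The proofs also work if divergence is required, since the infinite words we construct diverge and the retimings of Section 4 preserve divergence.

**Timed Automata.** A TBA $\mathcal A=(Q,Q_0,\Sigma,\mathcal X,\Delta,F)$ has locations $Q$, initial locations $Q_0$, clocks $\mathcal X$, and accepting locations $F$. A transition reads a letter, tests a conjunction of constraints $x\sim c$ with $c\in\mathbb N$ and ${\sim}\in\{<,\le,=,\ge,>\}$, and resets some clocks. A state is a location with a clock valuation, and initially all clocks are $0$. A run is accepting if it visits $F$ infinitely often.

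For a set $R$ of states, $L(R)$ is the set of words accepted from some state of $R$. Throughout, $M\ge1$ is an integer bounding the constants of $\mathcal A$. Clock values above $M$ satisfy the same guards.

Two states are in the same *region* if they have the same location, the same clocks exceed $M$, and the other clocks agree on their integer parts, on being integers, and on the order of their fractional parts.

**Proposition 1** ([2])**.** *There are finitely many regions. States in the same region can perform the same sequences of transitions, with suitable delays. Whether $L(\{s\})$ is empty depends only on the region of $s$.*

**Monitoring.** An *observation* is a pair $(\rho,t)$ with $\rho$ finite and $t\ge\tau(\rho)$. It is an observation *of* each word $\rho\cdot_t\mu$. Observations given to algorithms are rational.

The *residual* of $(\rho,t)$ is $\{\mu\in T\Sigma^\omega\mid\rho\cdot_t\mu\in L(\mathcal A)\}$. The verdict $V(\rho,t)$ is $\top$ if the residual is $T\Sigma^\omega$, it is $\bot$ if the residual is empty, and it is $?$ otherwise.

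The *reach set* $\mathcal T(\rho,t)$ consists of the states that $\mathcal A$ can be in at time $t$ after reading $\rho$. The residual equals $L(\mathcal T(\rho,t))$. Each clock was last reset at time $0$ or at an event, so the reach set has at most $|Q|(|\rho|+1)^{|\mathcal X|}$ elements. For fixed $\mathcal A$ it is computable in polynomial time. By Proposition 1, the test $V(\rho,t)=\bot$ then takes polynomial time as well (cf. [11]).

**Monitorability.** The *extensions* of $(\rho,t)$ are the observations $(\rho\cdot_t\rho',t')$ with $t'\ge t$. They inherit the conclusive verdicts $\top$ and $\bot$.

**Definition 1** (Monitorability and Horizons)**.** The property $L(\mathcal A)$ is *weakly monitorable* at an observation if some extension has a conclusive verdict. It is *strongly monitorable* at an observation if it is weakly monitorable at every extension. If no observation is named, $(\varepsilon,0)$ is meant. For $v\in\{\top,\bot\}$, the *step horizon* is
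$$H^v(\rho,t)=\min\{\,|\rho'| : V(\rho\cdot_t\rho',\,t+\tau(\rho'))=v\,\},\qquad\min\emptyset=\infty .$$

One can always append an event at the final time of an observation. Hence these notions of monitorability agree with those of [12], and weak monitorability holds exactly if one of the two horizons is finite. For $n\ge1$, the condition $H^v(\rho,t)\le n$ is the bounded weak $v$-$(\rho,t)$-monitorability of [12].

**Example 1.** Consider the property "there is an $a$ at some time $z$ such that the first $b$, if any, does not occur at time $z+1$". A one-clock TBA accepts it by guessing the $a$. The observation $((a,0.2),0.2)$ has verdict $?$, with $H^\top=1$ and $H^\bot=\infty$. After a second $a$ at time $0.5$ the verdict is $\top$, as the first $b$ cannot match both. No single reachable state accepts all continuations, so the verdict is a joint effect of several runs.

**Degrees of Undecidability.** The classes $\Sigma^0_1$ and $\Pi^0_1$ contain the recursively enumerable sets and their complements. A set is $\Pi^1_2$ if it is definable by an arithmetical formula preceded by quantifiers $\forall\exists$ over infinite sequences. Completeness refers to computable many-one reductions. We use Kleene's normal form.

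**Proposition 2** (see [19, Ch. 16])**.** *For every $\Pi^1_2$ set $K\subseteq\mathbb N$ there are trees $T_{m,\beta}\subseteq\mathbb N^*$, decidable uniformly in $m$ with oracle $\beta\in\{0,1\}^\omega$, such that $m\in K$ if and only if $T_{m,\beta}$ has an infinite branch for every $\beta$.*

## 3 Monitoring and Monitorability for a Fixed TBA

In this section, we show that a single TBA can defeat every monitor, and we determine the degrees of the problems involved. We begin with an encoding of computations, in the style of [1, 2], that serves all our lower bounds.

Let $\mathcal M$ be a deterministic Turing machine with a total transition function and tape cells $0,1,2,\dots$. A cell holds a read-only input bit and a work symbol, which is initially blank. The head starts on cell $0$, where left moves leave it in place. Let $\Gamma$ be the set of cell contents, each optionally annotated with a machine state to indicate the head.

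A *window* is a word $u\in\Gamma^+$ with exactly one head. If the head is not on the last cell, $\mathrm{next}(u)$ is the window after one step. The window $\mathrm{init}(u)$ has the input bits of $u$, blank work symbols, and the head on its first cell in the initial state.

Our alphabet consists of $\Gamma\times\Gamma$ and two *separators*, $\mathsf{step}$ and $\mathsf{reset}$. The first condition on an infinite timed word fixes its format.

* **(E1)** Timestamps increase strictly, and separators occur exactly at the times $0,1,2,\dots$.

The events in $(k,k+1)$ then form *row* $k$. Their first components spell its *top* and their second components its *bottom*. It is a step row or a reset row according to the separator at time $k+1$. The *track* of an event in a row is the fractional part of its timestamp. Let $\Theta_k$ be the set of tracks of row $k$, and let $\Theta=\bigcup_k\Theta_k$.

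* **(E2)** The top $u$ of each row is a window. The bottom is $\mathrm{next}(u)$ in a step row and $\mathrm{init}(u)$ in a reset row.
* **(E3)** For each event $((\gamma,\gamma'),z)$ there is an event of the form $((\gamma',\gamma''),z+1)$.
* **(E4)** There are infinitely many reset rows, and infinitely many tops have the head on their last cell.

These conditions imply $\Theta_k\subseteq\Theta_{k+1}$, and each track keeps its input bit forever.

Violations can be detected with one clock. Here and below, a detector only has to be correct on words that satisfy the preceding conditions, because we take the union of all detectors.

Condition (E1) fails exactly if the first event is not a separator at time $0$, two consecutive events are simultaneous, two consecutive separators are not at distance $1$, or there are only finitely many separators. Conditions (E2) and (E4) are $\omega$-regular properties of the letters. For (E3), guess the event, reset $x$, forbid a matching letter at $x=1$, and enter an accepting sink once $x>1$. If (E3) holds, a run can *follow a track* by resetting $x$ at one of its events and then whenever $x=1$.

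**Lemma 1.** *Let a word satisfy (E1)–(E4), and suppose that from some row on all rows have the same first $\ell\ge1$ tracks. Run $\mathcal M$ on the input bits of these tracks. Then its head reaches cell $\ell-1$, say first after $T$ steps. Moreover, for arbitrarily large $k$, the tops of rows $k,\dots,k+T$ show this computation on these tracks, and rows $k,\dots,k+T-1$ are step rows.*

*Proof.* Take an arbitrarily late reset row after the first $\ell$ tracks have stabilized, and a later row $k'$ whose top has the head on its last cell. Let $k-1$ be the last reset row before $k'$. By (E2) and (E3), the top of row $k$ shows the initial configuration on the first $\ell$ tracks.

Suppose that $k+j\le k'$ and that the top of row $k+j$ shows the $j$-th configuration, with the head before cell $\ell-1$. The unique head of this top is then not on its last cell. So $k+j<k'$, and row $k+j$ is a step row. By (E2) and (E3), the next top shows the next configuration. This induction must stop by row $k'$, and it only stops when the head is on cell $\ell-1$. ∎

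We can now answer the question of [12].

**Theorem 1** (A Monitorable Property without a Monitor)**.** *For every $\Pi^1_2$ set $K\subseteq\mathbb N$ there is a two-clock TBA with a strongly monitorable language and the following property. From $m$ one can compute a periodic word $w_m$ and an observation $o_m$ of $w_m$ such that*

1. *if $m\in K$, then $V(o_m)=\top$, and*
2. *if $m\notin K$, then every observation of $w_m$ has verdict $?$.*

*Proof.* Intuitively, the observation supplies $m$, the continuation supplies $\beta$, and an accepting run descends an infinite branch of $T_{m,\beta}$.

Give $\mathcal M$ disjoint sets of *source* and *target* states. Say that it *draws* the edge $(i,j)$ if it is at some step in a source state on cell $i$, and its next visit to a target state is on cell $j$. Let $D(\alpha)$ be the graph drawn on input $\alpha$.

On input $1^m0\beta$, let $\mathcal M$ enumerate the parent–child edges of the tree $T_{m,\beta}$ of Proposition 2 and draw them, under a computable numbering of $\mathbb N^*$. In between, let it make ever longer excursions to the right, so that it visits every cell. Then $m\in K$ if and only if $D(1^m0\beta)$ has an infinite path for every $\beta$.

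In a timed word, a *jump* from track $f$ to track $g$ is a pair of rows $k<k'$ such that:

* the top of row $k$ has a source state on track $f$;
* row $k'$ is the first later row whose top has a target state, and this state is on track $g$;
* rows $k,\dots,k'-1$ are step rows.

We add three conditions.

* **(E5)** Each $\Theta_k$ is an initial segment of $\Theta_{k+1}$.
* **(E6)** $\Theta$ has no greatest element.
* **(E7)** There is no infinite sequence of jumps in which each jump starts on the track where the previous one ended, and in a later row.

To detect a violation of (E5), guess two consecutive events of which the second is not a separator. Reset $x$ at the first and $y$ at the second, and look for a later event with $x>1$ and $y<1$. For (E6), follow one track forever and check that each of its events is directly followed by a separator.

For (E7), guess an event whose first component has a source state. Wait for the next event whose first component has a target state, and block if $\mathsf{reset}$ is read meanwhile. At that event, visit an accepting location. Then follow its track to some event with a source state, and repeat.

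Let $\mathcal A$ be the union of all detectors, so it rejects exactly the words satisfying (E1)–(E7). Appending two simultaneous events to any observation yields $\top$. Hence $L(\mathcal A)$ is strongly monitorable, and the verdict is never $\bot$.

In $w_m$, all separators are $\mathsf{reset}$. Every row has the tracks $\frac1{m+2},\dots,\frac{m+1}{m+2}$, and its top and bottom are the initial window for $1^m0$. The observation $o_m$ ends with, and at the time of, the last event of row $0$.

For the first claim, suppose some continuation of $o_m$ is rejected. By (E5) and (E6), its tracks form a sequence $f_0<f_1<\cdots$, and each row uses an initial segment of it. Their input bits spell some $\alpha=1^m0\beta$.

Let $(i,j)$ be an edge of $D(\alpha)$. Choose $\ell$ such that this edge is drawn before the head reaches cell $\ell-1$. Lemma 1 yields jumps from $f_i$ to $f_j$ in arbitrarily late rows. An infinite path in $D(\alpha)$ would therefore contradict (E7). So $m\notin K$.

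For the second claim, pick $\alpha=1^m0\beta$ such that $D(\alpha)$ has no infinite path. Extend the tracks of $w_m$ to a sequence $f_0<f_1<\cdots$ below $1$. Given an observation of $w_m$, continue along $w_m$ up to a later separator.

Then append a *round of width* $\ell$ for each $\ell=m+2,m+3,\dots$. This round uses the tracks $f_0,\dots,f_{\ell-1}$. Its tops are the successive configurations of $\mathcal M$ on $\alpha$, cut to $\ell$ cells, up to the first one with the head on cell $\ell-1$. Its last row is a reset row, and the others are step rows.

The resulting word satisfies (E1)–(E6). Every jump lies within one round and thus corresponds to an edge of $D(\alpha)$. So (E7) holds too, and the word is rejected. ∎

**Corollary 1.** *There is a two-clock TBA with a strongly monitorable language for which the set of observations with verdict $\top$ is $\Pi^1_2$-complete. Delay does not help: no algorithm reports only correct $\top$-verdicts and eventually reports one on every periodic word that has one.*

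*Proof.* The verdict is $\top$ if for every continuation there is an accepting sequence of transitions, which is a $\Pi^1_2$ statement. For hardness, take a complete set $K$ in Theorem 1. An algorithm as described would report $\top$ on $w_m$ exactly for $m\in K$, making $K$ recursively enumerable. ∎

Monitorability quantifies over verdicts, so one might expect it to be at least as hard. It is much easier, because an extension may end with a long silence.

Let $\mathrm{loc}(\rho)$ be the set of locations in which runs on $\rho$ end. For $S\subseteq Q$, let $L_S$ be the language accepted from the locations in $S$ with all clocks above $M$. If $t>\tau(\rho)+M$, then the residual of $(\rho,t)$ is $L_{\mathrm{loc}(\rho)}$. Call $S$ *universal* if $L_S=T\Sigma^\omega$, *dead* if $L_S=\emptyset$, and *futile* if $L_S$ is not weakly monitorable.

**Lemma 2.** *For every TBA and every observation $(\rho,t)$:*

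1. *$H^\top(\rho,t)<\infty$ if and only if $\mathrm{loc}(\rho\cdot_t\rho')$ is universal for some $\rho'$.*
2. *$H^\bot(\rho,t)<\infty$ if and only if $\mathrm{loc}(\rho\cdot_t\rho')$ is dead for some $\rho'$.*
3. *Strong monitorability fails at $(\rho,t)$ if and only if $\mathrm{loc}(\rho\cdot_t\rho')$ is futile for some $\rho'$.*

*Proof.* The left-hand sides say that some extension has verdict $\top$, has verdict $\bot$, or fails weak monitorability, respectively. Each of these three attributes depends only on the residual and is inherited by further extensions. So some extension has it exactly if some extension ending in more than $M$ time units of silence has it. ∎

**Theorem 2.** *For every fixed TBA, finiteness of $H^\bot$ and weak monitorability at a given observation are in $\Sigma^0_1$, and strong monitorability at a given observation is in $\Pi^0_1$. Each of the three problems is complete for its class for some two-clock TBA.*

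*Proof.* For a fixed TBA, the universal, dead, and futile sets form three finite tables. By Lemma 2, it suffices to search for a word $\rho'$ and look up $\mathrm{loc}(\rho\cdot_t\rho')$. This set depends only on the letters and on how differences of timestamps, including $0$, compare with $0,\dots,M$. Together with the ordering of the timestamps, these are finitely many linear constraints with rational coefficients. They have a rational solution if they have a real one, so the search can be restricted to rational $\rho'$.

For hardness, let $K$ be the halting set. Let $\mathcal M$ enter a designated non-initial halting state on input $1^m0\beta$ exactly if $m\in K$. Call a finite timed word a *halting word* if:

* it ends with a separator and satisfies (E1) up to that time;
* it satisfies (E2), and it satisfies (E3) in all rows but the last;
* all rows have the same tracks;
* row $0$ is a reset row, and some top contains the halting state.

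The finite words that are not halting words are accepted by a two-clock automaton built from the detectors above. To detect any new track, we let the second event in the detector for (E5) be arbitrary.

Define $o_m$ as before, and note that it leaves the width of row $0$ open. In a halting word that extends $o_m$, all tops after row $0$ are true configurations of $\mathcal M$ on an input starting with $1^m0$, cut to that width. Thus $m\in K$. Conversely, if $m\in K$, a sufficiently large width gives a halting word that extends $o_m$.

Add a fresh letter $\#$, and call the part of a word before its first $\#$ its *stem*. Two-clock TBA accept the following languages.

* $L_1$ contains the words with infinitely many $\#$ whose stem is not a halting word.
* $L_2$ contains the words that have no $\#$, infinitely many $\#$, or a stem that is not a halting word.

Let $m\notin K$. Every extension of $o_m$ can be continued into $L_1$ by infinitely many $\#$, and out of $L_1$ by a tail without $\#$. So $L_1$ has $H^\bot(o_m)=\infty$ and is not weakly monitorable at $o_m$. For $L_2$, the verdict of $o_m$ is $\top$, so $L_2$ is strongly monitorable there.

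Let $m\in K$, and extend $o_m$ to a halting word followed by $\#$. For $L_1$, the verdict is now $\bot$. Membership in $L_2$ now depends only on whether infinitely many $\#$ follow, so $L_2$ is not strongly monitorable at $o_m$. ∎

## 4 Monitoring and Monitorability for One-Clock TBA

In this section, we show that the second clock is necessary for the lower bounds above. An *online algorithm* receives events and queries in the order of their timestamps. It runs on a random-access machine that can store, compare, and increment timestamps at unit cost.

**Theorem 3** (One-Clock Monitors Exist)**.** *For every one-clock TBA there is an online algorithm that takes constant amortized time per event or query and reports for the current observation*

* *the verdict,*
* *whether $H^\top$ is finite and whether $H^\bot$ is finite, and*
* *whether the property is weakly monitorable and whether it is strongly monitorable.*

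*Its memory is linear in the number of events of the last $M$ time units, plus a constant.*

We first show that all answers are regular properties of a word describing the reach set. Then we show how to maintain this word.

A *configuration* is a finite set $R\subseteq Q\times([0,M]\cup\{M+1\})$. We turn reach sets into configurations by replacing clock values above $M$ by $M+1$. Following [16], let $f_1<\dots<f_n$ be the nonzero fractional parts occurring in $R$, and define
$$\mathrm{code}(R)=(O,Z)\,\lambda_1\cdots\lambda_n ,$$
where, with $i$ ranging over $\{0,\dots,M\}$,
$$O=\{q\mid(q,M+1)\in R\},\quad Z=\{(q,i)\mid (q,i)\in R\},\quad\lambda_j=\{(q,i)\mid(q,i+f_j)\in R\}.$$
This is a word over a finite alphabet, and its first letter $(O,Z)$ is the *header*. A family of configurations is *regular* if it consists of the configurations whose code lies in some regular language. Regular families are closed under Boolean operations.

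A *retiming* is an increasing bijection $\pi\colon\mathbb R\to\mathbb R$ with $\pi(0)=0$ and $\pi(z+1)=\pi(z)+1$ (cf. [5]). It acts on the clock values of a configuration. Write $R\preceq R'$ if $\pi(R)\subseteq R'$ for some retiming $\pi$. This is a preorder.

**Lemma 3.** *Over any finite set of locations, every $\preceq$-upward-closed family $\mathcal U$ of configurations is regular. In fact, there are finitely many members of $\mathcal U$ such that $R\in\mathcal U$ if and only if the code of one of them is a subsequence of $\mathrm{code}(R)$.*

*Proof.* Let $\mathrm{code}(R)$ be a subsequence of $\mathrm{code}(R')$. Then the headers agree, and the embedding gives an increasing map from the fractional parts of $R$ to those of $R'$. Any retiming extending this map shows $R\preceq R'$. By Higman's lemma [14], every set of words over a finite alphabet has finitely many minimal elements in the subsequence order. Apply it to the codes of the members of $\mathcal U$. ∎

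**Lemma 4.** *For a one-clock TBA and each $n\in\mathbb N$, each of the following holds exactly if the current configuration belongs to a certain regular family: $H^\top\le n$, $H^\top<\infty$, $H^\bot\le n$, $H^\bot<\infty$, and strong monitorability.*

*Proof.* If $\pi$ is a retiming, so is $\tilde\pi(z)=-\pi(-z)$. For every integer $c$, we have $z-z'\sim c$ if and only if $\tilde\pi(z)-\tilde\pi(z')\sim c$. A clock with initial value $v$ behaves as if it had been reset at time $-v$, and $\tilde\pi(-v)=-\pi(v)$. Therefore:

> (∗) The runs from $(q,v)$ on a word $\mu$ and the runs from $(q,\pi(v))$ on $\tilde\pi(\mu)$ use the same sequences of transitions.

Here $\tilde\pi$ acts on timestamps. It permutes the timed words and preserves lengths and prefixes.

At a configuration $R$, we have $H^\top\le n$ if some word of length at most $n$ has all its infinite continuations in $L(R)$. By (∗), this is invariant under retiming, and it is preserved when $R$ grows. So it defines an upward-closed family. The same holds for $H^\top<\infty$, $H^\bot>n$, and $H^\bot=\infty$. Lemma 3 gives the first four claims.

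For strong monitorability we use Lemma 2. It suffices to show, for each futile set $S$, that the following family is regular: the configurations from which some finite word leads to *exactly* the locations $S$. Adding states makes it easier to reach all of $S$ but harder to reach only $S$. We separate these two effects.

A *marked configuration* is a configuration $R$ with a choice of one state $s_q\in R$ for each $q\in S$. We regard it as a configuration over the locations $Q\cup(Q\times S)$, by adding the state $((p,q),v)$ whenever $s_q=(p,v)$. The codes of marked configurations form a regular language.

Let $\mathcal F$ contain the marked configurations for which there is a finite word $\rho'$ such that

* for each $q\in S$, some run from $s_q$ on $\rho'$ ends in $q$, and
* every run from $R$ on $\rho'$ ends in $S$.

If one marked configuration is below another, the retiming maps each mark to the corresponding mark, since each occurs exactly once. By (∗), $\mathcal F$ is therefore downward closed among marked configurations. So it is the intersection of the family of marked configurations with a downward-closed family, and it is regular by Lemma 3.

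The family we want consists of the configurations that have a marking in $\mathcal F$. The markings of a configuration correspond to the markings of its code, and erasing marks is a letter-to-letter morphism. Regular languages are closed under such images. ∎

Next, we need a queue whose letters can all be rewritten at once. We add delayed updates to the folklore two-stack queue (see [20]).

**Lemma 5.** *Fix finitely many regular languages over an alphabet $\Lambda$. An initially empty word $w$ can be maintained in linear space and constant amortized time under the following operations: prepend a letter, remove and return the last letter, apply a map $g\colon\Lambda\to\Lambda$ to all letters, and test membership in one of the languages.*

*Proof.* Let $\eta$ be a morphism into a finite monoid that recognizes all the languages, and put $h(w)=(\eta(g(w)))_{g\colon\Lambda\to\Lambda}$. Then $h$ is a morphism into a finite monoid, and $h(w)$ answers all tests. Moreover, $h(g(w))$ is determined by $g$ and $h(w)$, so maps can be applied to $h$-values.

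Consider first a stack. Each entry stores a letter, the $h$-value of the factor formed by this entry and those below it, and a pending map. The true letter and value of an entry are obtained by applying its pending map and then those of the entries above it, in upward order.

To apply $g$, compose it onto the top map. To pop, compose the top map onto the map below it. To push, use the identity map and compute the new value from the true value of the old top. Each operation takes constant time.

Now store $w=uv$ in two such stacks, with the first letter of $u$ and the last letter of $v$ on top. Then $h(w)=h(u)h(v)$ is available in constant time. If a removal finds $v$ empty, first move all of $u$ to $v$, letter by letter. Each letter is moved at most once. ∎

*Proof of Theorem 3.* The verdict is $v\in\{\top,\bot\}$ exactly if $H^v=0$. By Lemma 4, all answers are thus given by finitely many regular tests on the code.

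We store the current time $t$ and the header explicitly, and we store $\lambda_1\cdots\lambda_n$ as in Lemma 5. We allow empty letters $\lambda_j=\emptyset$, which the tests skip. An ordinary queue holds the *due time* $t+1-f_j$ of each letter, at which its clock values next become integers. Due times do not change as time passes, and the last letter is due first. Initially $t=0$, the header is $(\emptyset,Q_0\times\{0\})$, and the queue is empty.

To advance to the time $t'$ of the next input, repeat the following steps while $t<t'$.

1. For each $(q,M)\in Z$, add $q$ to $O$. If $Z$ has other pairs, prepend them as one letter with due time $t+1$. Then set $Z=\emptyset$.
2. If no letter is due by $t'$, set $t=t'$. Otherwise remove the last letter $\lambda$, set $t$ to its due time, and set $Z=\{(q,i+1)\mid(q,i)\in\lambda\}$.

Now consider an event with letter $a$. Each guard is constant on each interval $(i,i+1)$. Hence the non-resetting $a$-transitions act on all letters of the queue by one map $g_a$, and they act similarly on $O$ and $Z$. The enabled resetting transitions add pairs $(q,0)$ to $Z$. These pairs are determined by the old header and by the set of pairs occurring in the old queue, which we obtain from further regular tests. So an event costs a constant number of operations.

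Step 1 prepends a letter only at times $r+i$, where $r$ is $0$ or the timestamp of an event and $i\in\{0,\dots,M-1\}$. It does so at most once for each such time. Thus $N$ events cause at most $(N+1)M$ insertions. Every iteration of the loop, except possibly the last one for each input, removes a letter. This gives the time bound.

Finally, the letters in the queue stem from distinct times $r>t-M$, which gives the memory bound. ∎

**Remark 1.** The monitor cannot be computed from the automaton. Its verdict on $(\varepsilon,0)$ tells whether the automaton is universal, which is undecidable for one clock [1]. The convention on divergence does not matter here, as the non-divergent words form a one-clock TBA language.

## 5 Step Horizons for a Fixed TBA

We return to arbitrarily many clocks. By Corollary 1, a monitor may be unable to tell whether $H^\top$ is zero. It can nevertheless narrow $H^\top$ down to two adjacent values.

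**Theorem 4** (The Positive Horizon up to One Event)**.** *For every TBA there is a polynomial-time computable function $W$ from observations to $\mathbb N\cup\{\infty\}$, taking finitely many values, such that*
$$W(\rho,t)\le H^\top(\rho,t)\le W(\rho,t)+1 .$$
*For some two-clock TBA, it is $\Pi^1_2$-hard to distinguish $H^\top=0$ from $H^\top=1$.*

*Proof.* Let $W(\rho,t)$ be the least length of a word $\rho'$ for which $\mathrm{loc}(\rho\cdot_t\rho')$ is universal.

If $\rho'$ yields the verdict $\top$, this verdict persists through a long silence, so $\mathrm{loc}(\rho\cdot_t\rho')$ is universal. Hence $W\le H^\top$. Conversely, if this set is universal, then waiting for $M+1$ time units yields $\top$, and the verdict persists through one further event. Hence $H^\top\le W+1$.

To compute $W$, let $\mathcal B$ be the synchronous product of $|Q|$ copies of $\mathcal A$ with disjoint clocks. Call a location of $\mathcal B$ *final* if its components form a universal set. Universal sets are nonempty and closed under supersets. Therefore, $\mathrm{loc}(\sigma)$ is universal if and only if some run of $\mathcal B$ on $\sigma$ ends in a final location.

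For a state $s$ of $\mathcal B$, let $d(s)$ be the least number of transitions needed to reach a final location. Then $W(\rho,t)$ is the minimum of $d$ over the reach set of $\mathcal B$. By Proposition 1, $d$ is constant on regions, so it is given by a finite table. As $\mathcal B$ is fixed, its reach set is computable in polynomial time.

For the last claim, take the TBA of Corollary 1. If $m\in K$, then $H^\top(o_m)=0$. Otherwise $H^\top(o_m)=1$, because one event simultaneous with the last event of $o_m$ violates (E1). ∎

**Corollary 2.** *For a one-clock TBA, the monitor of Theorem 3 can also report the exact value of $H^\top$, within the same bounds.*

*Proof.* By Theorem 4, the finite values of $H^\top$ are bounded by a constant $c$. Add the regular tests $H^\top\le n$ of Lemma 4 for $n=0,\dots,c$. ∎

**Remark 2.** Theorem 4 has no counterpart for $\bot$. For the language $L_1$ from the proof of Theorem 2, no computable function of the observation bounds the finite values of $H^\bot$. Indeed, $H^\bot\le n$ is decidable [12, Theorem 5], so such a bound would decide whether $H^\bot$ is finite.

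## 6 Timed Automata as Monitors

In Example 1, two runs together certify the verdict $\top$. We now show that boundedly many runs suffice for each one-clock TBA, but that this bound cannot be computed.

**Definition 2.** A set of observations is *recognizable with $k$ clocks* if there are a $k$-clock timed automaton and a union $Y$ of its regions such that an observation is in the set exactly if its reach set in this automaton meets $Y$.

The proof of Theorem 4 shows that, for every TBA, the condition $H^\top<\infty$ is recognizable with $|Q||\mathcal X|$ clocks. The verdict itself can require far more.

**Theorem 5.** *For every one-clock TBA, the set of observations with verdict $\top$ is recognizable. No computable function of the TBA bounds the number of clocks needed.*

*Proof.* The configurations $R$ with $L(R)=T\Sigma^\omega$ form an upward-closed family. By Lemma 3, there is a $k$ such that each of them has a subset of size at most $k$ in the family: keep the states of the header and of the matched letters. This subset is nonempty.

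Take the product of $k$ copies of the TBA, and let $Y$ contain the tuples of states that jointly accept all words. After replacing values above $M$ by $M+1$, two tuples in the same region differ by a retiming. By (∗), $Y$ is a union of regions. This proves the first claim.

For the second claim, let $\mathcal M$ be a machine that ignores its input bits. Let $\mathcal A_{\mathcal M}$ reject exactly the words that satisfy (E1)–(E4) and have finitely many tracks.

One clock suffices, by an idea from [1]. An infinite set $\Theta$ contains an infinite increasing or decreasing sequence. To detect an increasing one, pick one event in every row from some row on, resetting $x$ at each pick. Require $x\ge1$ at all later picks, and $x>1$ at infinitely many. Since tracks persist, a run can stay on one track until the next one appears. Decreasing sequences are detected symmetrically.

Suppose that $\mathcal M$ visits exactly $N$ cells. We claim that a finite set $P\subseteq(0,1)$ is contained in $\Theta_0$ for some rejected word if and only if $|P|\le N$. In a rejected word, all rows eventually have the tracks $\Theta$, so Lemma 1 gives $|\Theta|\le N$. Conversely, enlarge $P$ to $N$ tracks and repeat the round of width $N$ forever.

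Add fresh letters $a,b$. A *match* of a word is a $z\in(0,1)$ such that $(a,z)$ and $(b,z+1)$ occur in it. Let $\mathcal A'_{\mathcal M}$ reject exactly the words $\rho\cdot_2\mu$ such that $\rho$ is over $\{a,b\}$, the word $\mu$ is rejected by $\mathcal A_{\mathcal M}$, and every match of $\rho$ is a track of row $0$ of $\mu$.

This is again a one-clock TBA, computable from $\mathcal M$. It is the union of three detectors.

* The first accepts unless the word consists of $a$'s and $b$'s followed by old letters only, the first of them at time $2$.
* The second starts $\mathcal A_{\mathcal M}$ at the first old letter, evaluating the guard there for the value $0$ and resetting the clock.
* The third guesses a match $z$, resetting the clock at both of its events, and checks that no event occurs at time $z+2$.

For $\rho$ over $\{a,b\}$, the observation $(\rho,2)$ thus has verdict $\top$ exactly if $\rho$ has more than $N$ matches.

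Suppose that the $\top$-observations were recognizable with at most $N$ clocks. Let $\rho$ have $a$'s at times $z_0<\dots<z_N$ in $(0,1)$ and $b$'s at the times $z_i+1$. Fix a run on $\rho$ that is in $Y$ at time $2$. After the last $a$, some $z_i$ is not the time of the latest reset of any clock.

Move this $a$ slightly, keeping the order of events. The guards on the $a$'s only see clock values in $(0,1)$, so they remain satisfied. From the first $b$ on, all clock values are unchanged. The run is therefore still in $Y$ at time $2$, although only $N$ matches remain. This is a contradiction.

A computable bound on the number of clocks would hence give a computable bound on the space used by any machine that eventually idles in a halting state. This would decide the halting problem. ∎

## 7 Related Work

Monitorability after a given prefix is due to Pnueli and Zaks [18], and the three-valued semantics is that of Bauer, Leucker, and Schallhart [4]. Peled and Havelund [17] refine inconclusive verdicts according to which conclusive ones remain possible. For untimed $\omega$-regular properties, a finite-state monitor answers all these questions.

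The closest work is that of Grosen et al. [12], whose definitions we use. Their positive results need a deterministic automaton or an automaton for the complement [11], except for bounded $\bot$-monitorability. Our language $L_2$ adapts their reduction for strong monitorability, which they credit to Diekert, Muscholl, and Walukiewicz and which also appears in Bollig's notes [6]. Amara et al. [3] identify monitorable fragments of timed logics under a different notion of monitorability. Camerlo and Dagnino [7] study the topological complexity of the family of all monitorable sets.

Grez, Mazowiecki, Pilipczuk, Puppis, and Riveros [10] test acceptance of a growing finite word by a fixed one-clock automaton in constant amortized time. Their algorithm can be computed from the automaton. It concerns the existence of a single run, which is the kind of information the verdict $\bot$ needs. Theorem 3 obtains the same bound for questions that depend on all runs jointly and on all continuations.

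The code of a configuration and the use of Higman's lemma come from the inclusion algorithm of Ouaknine and Worrell for finite words [16]. Abdulla et al. [1] relate one-clock automata to channel machines and prove undecidability over infinite words. Fellows and Langston [8] use well-quasi-orders to prove the existence of efficient algorithms without constructing them. Mayr [15] shows that such finite descriptions can be uncomputable for lossy machines.

Copying configurations at distance one is the technique of Alur and Dill [2], who prove that universality of TBA is $\Pi^1_1$-hard. Finkel [9] proves $\Pi^1_2$-completeness results for Büchi automata with a counter or two tapes. Counting pairs of events at distance one to force many clocks goes back to Henzinger, Kopke, and Wong-Toi [13].

## 8 Conclusion

For a fixed TBA, giving a verdict and predicting it are different tasks, and either can be the harder one. The positive verdict can be $\Pi^1_2$-complete, while its step horizon is always computable in polynomial time up to one event. The negative verdict is computable in polynomial time, while its possibility can be undecidable. Two clocks suffice for both effects. With one clock, a monitor with constant amortized time always exists, although it cannot be obtained automatically.

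We have not treated the time-horizon verdicts of [12], nor the complexity of the exact value of $H^\bot$ for a fixed one-clock TBA. Another question is for which one-clock automata the finitely many codes of Lemma 3 can be computed.
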